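# Between the Exponential Mechanism and KNG: Sharp Noise Rates for Objectives of Order $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The $K$-norm gradient mechanism (KNG) sanitizes a smooth, strongly convex $m$-estimator with noise of size $n^{-1}$, while the exponential mechanism applied to the empirical risk adds noise of size $n^{-1/2}$. The objective of KNG, however, couples all $n$ records. We determine how much of this coupling is needed under pure $\epsilon$-differential privacy. An objective has *order $k$* if it is a sum of terms that each involve at most $k$ records. Consider $r$ adaptive draws from exponential mechanisms whose objectives are symmetric in the records and of order $k$, but otherwise arbitrary. For smooth, strongly convex problems in fixed dimension, with $\epsilon\le1$ and $k\le n\epsilon$, the least noise attainable over a contamination neighborhood is, up to constants,
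$$(n\epsilon)^{-1}(n\epsilon/k)^{2^{-r}}.$$
So one draw matches KNG only if $k$ is proportional to $n\epsilon$, and empirical risks need $\log_2\log(n\epsilon)-O(1)$ draws. For one draw and the worst-case error of a binary mean, we remove the symmetry assumption and find the leading constant for small $\epsilon$ and $1/\epsilon\ll k\ll n\epsilon$.

## 1 Introduction

*Differential privacy* (DP) (Dwork et al., 2006) protects the individuals in a database by randomizing the summaries that are released. For a summary defined by minimizing an empirical risk $\ell_n(\theta;D)=\sum_i\ell(\theta;x_i)$, a convenient choice is the *exponential mechanism* of McSherry and Talwar (2007), which samples from
$$f(\theta)\propto\exp\{-c_0\,\ell_n(\theta;D)\}.$$
This density has one factor per record, just like a posterior distribution.

The convenience has a statistical cost. Wang et al. (2015) and Foulds et al. (2016) found that a draw from a tempered posterior is inefficient. Awan et al. (2019) proved that smooth, strongly convex objectives produce noise of size $n^{-1/2}$, and asked which features of an objective make the noise negligible.

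Two remedies stay within the family of exponential mechanisms. Reimherr and Awan (2019) introduced KNG,
$$f(\theta)\propto\exp\{-c_0\|\nabla\ell_n(\theta;D)\|_K\},$$
and showed that its noise is $O_p(n^{-1})$. A one-dimensional version appears in Chaudhuri and Hsu (2012). KNG needs one draw, but its density no longer factors over the records. Ganesh et al. (2022), building on the localization of Bassily et al. (2014), keep the empirical risk and take a doubly logarithmic number of draws on shrinking domains.

These results concern particular objectives. They leave room for an improvement of KNG in which a better loss, perhaps nonsmooth, nonconvex and changing with $n$, gives $O_p(n^{-1})$ noise in one draw. General lower bounds (Hardt and Talwar, 2010; Asi and Duchi, 2020) cannot exclude this, because they also apply to KNG and so stop at $(n\epsilon)^{-1}$. We know of no earlier bound that separates KNG from all losses at once.

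In this paper we prove such a bound and find the whole trade-off. We measure an objective by its *order* $k$, the number of records that may interact in one term. For $r$ adaptive draws with symmetric objectives, $\epsilon\le 1$ and $k\le n\epsilon$, the optimal noise is
$$\rho_{k,r}:=\frac1{n\epsilon}\Big(\frac{n\epsilon}{k}\Big)^{2^{-r}}.\tag{1}$$
This holds, up to constants free of $n,\epsilon,k,r$, for smooth and strongly convex $m$-estimators when the data distribution ranges over a small contamination neighborhood. The rate of the classical exponential mechanism is the case $k=r=1$, and that of KNG is the case $k=n\epsilon$. For a single draw and binary data we also allow objectives that treat the records differently. That result rests on a variance inequality for Gibbs measures on the hypercube, which may be useful elsewhere.

Section 2 gives the background. Section 3 defines the class of mechanisms and states the main results. Section 4 applies them to means, linear regression and medians, and Section 5 discusses their limits. The longer proofs follow the references.

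## 2 Differential Privacy Background

A database is $D=(x_1,\dots,x_n)\in\mathcal X^n$. Two databases are *adjacent* if they differ in one record. All spaces are standard Borel, all functions are measurable, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 2.1** (Differential Privacy: Dwork et al., 2006)**.** A family of probability measures $\{\mu_D\}$ is $\epsilon$-DP if $\mu_D(B)\le e^\epsilon\mu_{D'}(B)$ for every event $B$ and all adjacent $D,D'$.

We absorb the usual factor $\epsilon/(2\Delta)$ into the objective.

**Proposition 2.2** (Exponential Mechanism: McSherry and Talwar, 2007)**.** *Let $\nu$ be a $\sigma$-finite measure. Suppose that $|L(y;D)-L(y;D')|\le\epsilon/2$ for all $y$ and adjacent $D,D'$, and that $0<\int e^{-L(y;D)}d\nu(y)<\infty$. Then sampling from the $\nu$-density proportional to $e^{-L(y;D)}$ is $\epsilon$-DP.*

Post-processing preserves DP, and privacy parameters add under adaptive composition (Dwork and Roth, 2014).

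## 3 Exponential Mechanisms of Order $k$

Any pure DP mechanism can be written in exponential form, so a lower bound specific to that form must restrict the objective. We restrict only how it depends on the data.

**Definition 3.1** (Order)**.** A real-valued objective has *order at most $k$* if
$$L(y;D)=\sum_{I\subset\{1,\dots,n\},\ |I|\le k}L_I\big(y;(x_i)_{i\in I}\big).$$
It is *symmetric* if it is unchanged when the records are permuted.

Empirical risks and i.i.d. log-likelihoods have order one. Pairwise ranking losses, squared kernel discrepancies and $\|\nabla\ell_n\|^2$ have order at most two. U- and V-statistics of degree $k$ have order at most $k$. All of these are symmetric.

**Definition 3.2** ($(k,r)$-mechanism)**.** A *$(k,r)$-mechanism* first draws $y_0$ independently of the data. For $j=1,\dots,r$ it then draws $y_j$ from the density proportional to $\exp\{-L_j(y_0,\dots,y_j;D)\}$, with respect to a $\sigma$-finite measure that depends only on $y_0,\dots,y_{j-1}$. Each $L_j$ is symmetric and has order at most $k$. The estimate $\tilde\theta$ is any function of $(y_0,\dots,y_r)$. We call the mechanism $\epsilon$-DP if the joint law of $(y_0,\dots,y_r)$ is $\epsilon$-DP.

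Everything here may depend on $n$ and $\epsilon$. The draws need not lie in the parameter space, and privacy need not come from Proposition 2.2.

KNG has a natural approximation in this class. For $k\ge2$, let $q$ be the largest odd integer not exceeding $k/2$, and let $T_q$ be the Chebyshev polynomial. Using the Fejér-type kernel $F(v)=\{T_q(v)/(qv)\}^2$, define $Q_k$ by
$$Q_k(0)=Q_k'(0)=0,\qquad Q_k''=F\Big/\int_0^1F.$$

**Proposition 3.3** (Polynomial KNG)**.** *Let $\Theta\subset\mathbb R^d$ be compact with positive volume, and suppose $\|\nabla\ell(\theta;x)\|\le G$ on $\Theta\times\mathcal X$. Sampling $\theta\in\Theta$ from*
$$f(\theta)\propto\exp\left\{-\frac{n\epsilon}{4}\,Q_k\!\left(\frac{\|\nabla\ell_n(\theta;D)\|}{nG}\right)\right\}$$
*is an $\epsilon$-DP $(k,1)$-mechanism.*

*Proof.* The polynomial $Q_k$ is even and has degree $2q\le k$, and $\|\nabla\ell_n\|^2$ has order at most two. So the exponent has order at most $k$. The argument of $Q_k$ lies in $[0,1]$, where $|Q_k'|\le1$, and changing one record moves it by at most $2/n$. Proposition 2.2 applies. ∎

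### 3.1 Asymptotic Properties

Let $\hat\theta$ minimize $\ell_n(\theta;D)=\sum_i\ell(\theta;x_i)$ over $\Theta$. We call $\tilde\theta-\hat\theta$ the noise.

**Theorem 3.4** (Optimal Noise)**.** *Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $P$ be a distribution on $\mathcal X$. Assume that*

1. *each $\ell(\cdot\,;x)$ is twice continuously differentiable, with $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le\beta$ on $\Theta\times\mathcal X$;*
2. *$E_P\nabla^2\ell(\theta;X)\succeq2\alpha I$ on $\Theta$ for some $\alpha>0$, and $E_P\nabla\ell(\theta^*;X)=0$ at an interior point $\theta^*$;*
3. *there are records $a,b$ with $\nabla\ell(\theta^*;a)\ne\nabla\ell(\theta^*;b)$.*

*Fix any sufficiently small $\eta>0$ and any $\gamma\in(0,1)$. There are constants $c,C,n_0>0$ such that the following hold for all $n\ge n_0$, all $0<\epsilon\le1$, and all integers $1\le k\le n\epsilon$ and $r\ge1$.*

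*(a) Under $\Pr_t$, let the records be i.i.d. from $(1-\eta)P+\eta\{(1-t)\delta_a+t\delta_b\}$. Every $\epsilon$-DP $(k,r)$-mechanism satisfies*
$$\int_0^1{\Pr}_t\big(\|\tilde\theta-\hat\theta\|>c\,\rho_{k,r}\big)\,dt\ge\frac13 .$$

*(b) There is an $\epsilon$-DP $(k,r)$-mechanism such that $\Pr(\|\tilde\theta-\hat\theta\|>C\rho_{k,r})\le\gamma$ whenever the records are i.i.d. from $(1-\eta)P+\eta P'$, for any distribution $P'$.*

For fixed $\epsilon\le1$, the theorem has three consequences in this setting.

- One draw has optimal noise $(nk)^{-1/2}$. This is negligible relative to $n^{-1/2}$ exactly when $k\to\infty$.
- One draw attains the rate $n^{-1}$ of KNG only if some terms of the objective involve a constant fraction of all records.
- With bounded $k$, the optimal rates for $r=1,2,3,\dots$ are $n^{-1/2},n^{-3/4},n^{-7/8},\dots$, and $n^{-1}$ is reached exactly when $r\ge\log_2\log n-O(1)$. So no choice of losses removes the doubly logarithmic number of draws in the iterated exponential mechanism.

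Part (b) follows one draw of polynomial KNG with the iteration of Ganesh et al. (2022), and for $k=1$ it is essentially their construction. Part (a) comes from a finite sample bound for counts.

**Proposition 3.5.** *Run an $\epsilon$-DP $(k,r)$-mechanism on $m$ bits whose sum $s$ is uniform on $\{0,\dots,m\}$. For every estimate $\hat s$ and every $w\ge0$,*
$$\Pr(|\hat s-s|\le w)\le(2w+1)\left[\frac1{m+1}+\frac\epsilon2\min\Big\{1,\ 5\Big(\frac k{m\epsilon}\Big)^{2^{-r}}\Big\}\right].$$

Reimherr and Awan (2019) attribute the accuracy of KNG to the corner that its objective has at the optimum. The proof of Proposition 3.5 shows that the corner is needed in the dependence on the *data*. Privacy bounds the slope of the objective as a function of $s/m$. Away from the endpoints, Bernstein's inequality then bounds its curvature by a multiple of $k$ times that bound. An objective of order $k$ must therefore round off the corner over a width of about $1/k$.

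**Remark 3.6.** Pure privacy is essential. The Gaussian mechanism for a bounded mean is a $(1,1)$-mechanism, and it has $O_p(n^{-1})$ noise under $(\epsilon,\delta)$-DP with fixed $\delta>0$.

### 3.2 Objectives Without Symmetry

An objective that is not symmetric can weight the records, split them into groups, or apply randomized response to each of them. For one draw we can cover all such objectives, with nearly exact constants.

Let $\mathcal X=\{0,1\}$. Define $M_k(n,\epsilon)$ as the infimum of $\max_DE(\tilde\theta(y)-\bar x)^2$ over all functions $\tilde\theta$ and all mechanisms of Proposition 2.2 whose objective is fixed and has order at most $k$. The objective need not be symmetric, and the output space is arbitrary.

**Theorem 3.7** (One Draw)**.** *(a) For all $n,k\ge1$ and $\epsilon>0$,*
$$M_k(n,\epsilon)\ge\frac1{n\{4\cosh^2(\epsilon/4)+2(k-1)\sinh(\epsilon/2)\}}.$$
*(b) If $k\to\infty$ and $k/(n\epsilon)\to0$, then $M_k(n,\epsilon)\le(1+o(1))/(nk\epsilon)$.*

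If also $\epsilon\to0$ and $k\epsilon\to\infty$ in (b), then $M_k(n,\epsilon)\sim1/(nk\epsilon)$. If instead $\epsilon\le1$ is fixed, the ratio of the two bounds tends to $2\sinh(\epsilon/2)/\epsilon<1.05$.

To prove (a), we choose a prior on databases that cancels the normalizing constant of the mechanism. The posterior of the database is then a Gibbs measure, and the following inequality applies.

**Proposition 3.8** (Variance Inequality)**.** *Let $H$ be a polynomial of degree at most $k\ge1$ on $\{-1,1\}^n$ that changes by at most $2\lambda$ when one coordinate is flipped. Under $p(x)\propto e^{-H(x)}$,*
$$\operatorname{Var}\Big(\sum_ix_i\Big)\ge\frac{n\operatorname{sech}^2\lambda}{1+(k-1)\tanh\lambda}.$$

Equality holds for $H=\lambda\sum_i x_i$ with $k=1$, and for $H=\lambda\sum_jx_{2j-1}x_{2j}$ with $k=2$ and $n$ even. The inequality is in the spirit of Ginibre's (1967) lower bound on compressibility. It needs no assumption on the range, signs or absolute summability of the interactions.

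## 4 Examples

### 4.1 Mean Estimation

For binary data and $\Theta=[0,1]$, the exponential mechanism with squared error loss samples from $N(\bar x,1/(n\epsilon))$ restricted to $[0,1]$. Its root mean squared noise is at most $(n\epsilon)^{-1/2}$. For fixed $\epsilon$, no other loss improves even the leading constant.

**Proposition 4.1.** *For binary data, every mechanism of Proposition 2.2 with a symmetric objective of order at most one, followed by any estimate $\tilde\theta$, satisfies*
$$\max_D\big\{E(\tilde\theta-\bar x)^2\big\}^{1/2}\ge\frac1{2+\sqrt{n\epsilon}}-\frac1{2n}.$$

The noise also affects estimation of the population mean. Let the records be Bernoulli$(t)$, with $t$ uniform on $[0,1]$. The sum $s$ is then uniform, the posterior mean is $(s+1)/(n+2)$, and the Bayes risk is $1/\{6(n+2)\}$. Suppose $n\ge3$, $\epsilon\le1$ and $k\le n\epsilon$. At $w=n\rho_{k,r}/56$, the bound in Proposition 3.5 is at most $7/8$. So every $\epsilon$-DP $(k,r)$-mechanism has
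$$E(\tilde\theta-t)^2=\frac1{6(n+2)}+E\Big(\tilde\theta-\frac{s+1}{n+2}\Big)^2\ge\frac1{6(n+2)}+c\,\rho_{k,r}^2$$
for a universal $c>0$. In the Bernoulli model, one draw with a symmetric objective of bounded order therefore loses a constant factor in integrated risk, whatever the objective and base measure.

### 4.2 Linear Regression

Let a record be $(u,v)\in[-1,1]^d\times[-1,1]$, with loss $(v-u^\top\theta)^2$ and $\Theta=\{\|\theta\|_1\le B\}$. Assumptions 1 and 2 of Theorem 3.4 hold if $E_Puu^\top$ is positive definite and the population coefficient is interior to $\Theta$. For Assumption 3, take $a=(u_0,-1)$ and $b=(u_0,1)$ with $u_0\ne0$. So the gap in rates between KNG and the exponential mechanism for least squares cannot be closed, over a contamination neighborhood, by sampling with any other loss.

### 4.3 Median Estimation

The lower bound also reaches nonsmooth problems. Let $n=2m+1$ with $m\ge3$. Fix $m+1$ records at the points $j/(m+2)$, $j=1,\dots,m+1$, and let the other $m$ records be $0$ or $1$. If $s$ of them equal $1$, the median is $\hat\theta=(s+1)/(m+2)$. Let $\epsilon\le1$ and $k\le n\epsilon$. By Proposition 3.5, every $\epsilon$-DP $(k,r)$-mechanism has noise at least $c\rho_{k,r}$ with probability at least $1/8$ on one of these databases.

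On the same databases, the derivative of $\sum_i|x_i-\theta|$ is within $1$ of $2(m+2)(\theta-\hat\theta)$ almost everywhere on $[0,1]$. So KNG has noise $O_p(1/(n\epsilon))$.

## 5 Conclusions

For smooth, strongly convex problems over a contamination neighborhood, KNG's rate cannot be obtained from one draw with a symmetric objective of low order. Equation (1) gives the noise at each order and for each number of draws. Polynomial versions of KNG, followed by localization, attain it.

Our results have three limits. The constants in Theorem 3.4 depend on the dimension, and we have not determined that dependence. The bound for several draws assumes symmetric objectives, while the bound without symmetry concerns one draw and the worst database. Finally, the distributions in Theorem 3.4(a) have atoms, so we make no claim about a mechanism that only has to work in a prescribed family of continuous distributions.

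## 6 Proofs

### 6.1 A Bernstein Inequality on the Hypercube

A function of bits has order at most $k$ exactly when it is a polynomial of degree at most $k$. For $x\in\{-1,1\}^N$, let $x^i$ be $x$ with coordinate $i$ flipped. On real functions of $x$, with the counting inner product, define
$$(J_i\psi)(x)=x_i\psi(x^i),\qquad J=\sum_iJ_i.$$
The $J_i$ are antisymmetric, commute with each other, and satisfy $J_i^2=-I$. We identify a function with the operator of multiplication by it.

**Lemma 6.1.** *If $f$ has degree at most $q$, then $\|fJ-Jf\|\le2q\|f\|_\infty$. If $f$ is also symmetric, with value $f_s$ at points having $s$ plus signs, then*
$$|f_s-f_{s-1}|\le\frac{2q\|f\|_\infty}{\sqrt{s(N+1-s)}},\qquad1\le s\le N.$$

The first bound is essentially the spectral sensitivity bound of Aaronson et al. (2021, Section 4). The use of Bernstein's inequality for symmetric functions goes back to Paturi (1992). We give a proof to fix the constants.

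*Proof.* Multiplication by $x_i$ anticommutes with $J_i$ and commutes with the other $J_l$. Hence
$$e^{-tJ}x_ie^{tJ}=x_i(\cos2t+J_i\sin2t).$$
It follows that $A(t)=e^{-tJ}fe^{tJ}$ is a matrix trigonometric polynomial of degree at most $2q$. Since $e^{tJ}$ is orthogonal, $\|A(t)\|=\|f\|_\infty$.

Bernstein's inequality states that a trigonometric polynomial $g$ of degree at most $2q$ has $\|g'\|_\infty\le2q\|g\|_\infty$. Apply it to $\langle u,A(t)v\rangle$ for unit vectors $u,v$. As $A'(0)=fJ-Jf$, the first bound follows.

The $(x,x^i)$ entry of $fJ-Jf$ is $x_i\{f(x)-f(x^i)\}$. Let $u_s$ be the unit-norm indicator of the points with $s$ plus signs. There are $s\binom Ns$ edges between levels $s$ and $s-1$, so
$$\langle u_s,(fJ-Jf)u_{s-1}\rangle=(f_s-f_{s-1})\sqrt{s(N+1-s)}.$$
This gives the second bound. ∎

### 6.2 Symmetric Objectives

*Proof of Proposition 3.5.* By symmetry, the law $\mu_s^j$ of $(y_0,\dots,y_j)$ depends on the bits only through $s$. These laws are mutually absolutely continuous. Set
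$$\Lambda_s^j=\log\frac{d\mu_{s+1}^j}{d\mu_s^j},\qquad V_j=\frac1m\sum_{s=0}^{m-1}\|\mu_{s+1}^j-\mu_s^j\|_1.$$
Then $V_0=0$, and privacy gives $|\Lambda_s^j|\le\epsilon$ almost surely. Pinsker's inequality in both directions, followed by Jensen's inequality, gives
$$V_j^2\le\frac1m\sum_{s=0}^{m-1}\int\Lambda_s^j\,d(\mu_{s+1}^j-\mu_s^j).\tag{2}$$
In particular $V_j^2\le\epsilon V_j$, so $V_j\le\epsilon$.

Fix $j\ge1$. Let $g_s$ be the conditional mean of $\Lambda_s^j$ given $y_0,\dots,y_{j-1}$, computed under $\mu_0^j$ for every $s$. Put $f_s=\Lambda_s^j-g_s$. Then $|g_s|\le\epsilon$ and $|f_s|\le2\epsilon$. Since $g_s$ does not involve $y_j$, these terms contribute at most $\epsilon V_{j-1}$ to (2).

We have $\Lambda_s^j=L_j(\cdot\,;s)-L_j(\cdot\,;s+1)$ plus terms that do not involve $y_j$, namely $\Lambda_s^{j-1}$ and the log normalizing constants. Those terms cancel in $f_s$. Suppressing the earlier draws, $f_s$ is therefore an average over $y_j'$ of
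$$\{L_j(y_j;s)-L_j(y_j;s+1)\}-\{L_j(y_j';s)-L_j(y_j';s+1)\},$$
with weights that do not depend on $s$. Taking a difference in one bit lowers the degree by one. So, for almost every transcript, $s\mapsto f_s$ is a symmetric function of $m-1$ bits of degree at most $k-1$. Lemma 6.1 gives
$$|f_s-f_{s-1}|\le\frac{4(k-1)\epsilon}{\sqrt{s(m-s)}}.$$
By convexity, $\sum_{s=1}^{m-1}\{s(m-s)\}^{-1/2}\le\int_0^m\{s(m-s)\}^{-1/2}ds=\pi$. Summation by parts now yields
$$\sum_{s=0}^{m-1}\int f_s\,d(\mu^j_{s+1}-\mu^j_s)=\int f_{m-1}d\mu^j_m-\int f_0\,d\mu^j_0-\sum_{s=1}^{m-1}\int(f_s-f_{s-1})\,d\mu^j_s\le4\pi k\epsilon.$$
Thus
$$V_j^2\le\epsilon V_{j-1}+4\pi k\epsilon/m.$$
Let $\zeta=k/(m\epsilon)$. If $\zeta\le1$, induction gives $V_j\le5\epsilon\zeta^{2^{-j}}$, because $5+4\pi\le25$. If $\zeta>1$, the same bound follows from $V_j\le\epsilon$.

Finally, let $p_s$ be the densities of the $\mu_s^r$ with respect to a common measure. At most $2w+1$ integers lie within $w$ of $\hat s$, and $\max_sp_s\le p_0+\sum_s(p_{s+1}-p_s)_+$. Therefore
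$$\Pr(|\hat s-s|\le w)\le\frac{2w+1}{m+1}\int\max_sp_s\le(2w+1)\Big(\frac1{m+1}+\frac{V_r}2\Big).\qquad∎$$

*Proof of Proposition 4.1.* Here $L(y;D)=L_0(y)+sL_1(y)$ with $|L_1|\le\epsilon/2$. Let $p_s$ be the output density, and put
$$K_s=\int(p_{s+1}-p_s)\log\frac{p_{s+1}}{p_s}=E_sL_1-E_{s+1}L_1.$$
The sum telescopes, so $\sum_sK_s\le\epsilon$.

Let $\hat s=n\tilde\theta$ and $\sigma^2=\max_sE_s(\hat s-s)^2$, which we may assume finite. Cauchy–Schwarz and the inequality $2(p-p')^2/(p+p')\le(p-p')\log(p/p')$ give
$$E_{s+1}\hat s-E_s\hat s=\int(\hat s-s-\tfrac12)(p_{s+1}-p_s)\le(\sigma+\tfrac12)\sqrt{K_s}.$$
Summing over $s$ gives $n-2\sigma\le(\sigma+\frac12)\sqrt{n\epsilon}$. Hence $\sigma\ge n/(2+\sqrt{n\epsilon})-\frac12$. ∎

### 6.3 Optimal Noise for $m$-Estimators

Let $h(u)=\min(ku^2,u)$ for $u\ge0$.

**Lemma 6.2.** *There are universal $c_1,c_2>0$ such that $c_1h\le Q_k\le c_2h$ on $[0,1]$ for all $k\ge2$.*

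*Proof.* For odd $q$ we have $|T_q(v)|=|\sin(q\arcsin v)|$. So $F\le\min\{1,(qv)^{-2}\}$ on $[0,1]$, and $F\ge4/\pi^2$ on $[0,1/q]$. Hence $4/(\pi^2q)\le\int_0^1F\le2/q$, and
$$\frac2{\pi^2}\min(qu,1)\le Q_k'(u)\le\frac{\pi^2}4\min(qu,1).$$
Integrate, and use $k/5\le q\le k/2$. ∎

The next lemma is the standard dilation argument for the utility of the exponential mechanism.

**Lemma 6.3.** *Let $B\subset\mathbb R^d$ be compact and convex with positive volume, let $\hat\theta\in B$, and let $0<\tau<1$. Suppose $U:B\to[0,\infty)$ satisfies $U(\hat\theta+\tau(\theta-\hat\theta))\le U(\theta)/2$. Under the density proportional to $e^{-U}$ on $B$, we have $U\le2\log(\tau^{-d}/\gamma')$ with probability at least $1-\gamma'$.*

*Proof.* A change of variables gives $\int_Be^{-U}\ge\tau^d\int_Be^{-U/2}$. So $Ee^{U/2}\le\tau^{-d}$, and Markov's inequality applies. ∎

*Proof of Theorem 3.4.* Constants $C_1,C_2,\dots$ below do not depend on $n,\epsilon,k,r$. Let $2\kappa=\|\nabla\ell(\theta^*;b)-\nabla\ell(\theta^*;a)\|$. Call a database *regular* if
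$$\alpha I\preceq n^{-1}\nabla^2\ell_n\preceq\beta I\ \text{ on }\Theta,\qquad\nabla\ell_n(\hat\theta)=0,\qquad\|\nabla\ell(\hat\theta;b)-\nabla\ell(\hat\theta;a)\|\ge\kappa.$$

**Regularity.** Draw $X_1,\dots,X_n$ from $P$, and mark each index independently with probability $\eta$. Let $m$ be the number of marks. Replacing the marked records by independent draws from $P'$ produces a sample from $(1-\eta)P+\eta P'$.

Let $\mathcal E$ be the event that $\eta n/2\le m\le2\eta n$ and that, before any replacement, $n^{-1}\nabla^2\ell_n\succeq\frac32\alpha I$ on $\Theta$ and $\|n^{-1}\nabla\ell_n(\theta^*)\|\le\eta G$. The law of large numbers holds uniformly for bounded functions that are continuous in a compact parameter (van der Vaart, 2000, Example 19.8). Hence $\Pr(\mathcal E)\to1$.

On $\mathcal E$, any replacement of the marked records changes the average Hessian by at most $4\eta\beta$ and the average gradient by at most $4\eta G$. For small $\eta$, the average loss is therefore $\alpha$-strongly convex, and $\|\hat\theta-\theta^*\|\le5\eta G/\alpha$. Take $\eta$ small enough that this distance is less than both $\kappa/(2\beta)$ and the distance from $\theta^*$ to the boundary. Then on $\mathcal E$ every replacement gives a regular database.

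**Part (a).** Take $t$ uniform on $[0,1]$. Replace each marked record by $b$ with probability $t$, and by $a$ otherwise. Condition on the $X_i$ and the marks, and assume $\mathcal E$. The number $s$ of marked records equal to $b$ is uniform on $\{0,\dots,m\}$. As a function of the marked records, the mechanism is an $\epsilon$-DP $(k,r)$-mechanism on $m$ bits.

Let $\hat\theta_s$ be the minimizer for a database $D_s$ with count $s$. Then
$$\nabla\ell_n(\hat\theta_s;D_{s'})=(s'-s)\{\nabla\ell(\hat\theta_s;b)-\nabla\ell(\hat\theta_s;a)\}.$$
The left side has norm at most $n\beta\|\hat\theta_s-\hat\theta_{s'}\|$, so $|s-s'|\le(n\beta/\kappa)\|\hat\theta_s-\hat\theta_{s'}\|$. Let $\hat s$ index the point among $\hat\theta_0,\dots,\hat\theta_m$ nearest to $\tilde\theta$. Writing $\rho=\rho_{k,r}$, we obtain
$$\|\tilde\theta-\hat\theta_s\|\le c\rho\quad\Longrightarrow\quad|\hat s-s|\le w:=2c\beta n\rho/\kappa.$$

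The square bracket in Proposition 3.5 is at most $\frac12+\frac1{m+1}$. It is also at most $C_1/(n\rho)$, because $m\ge\eta n/2$ and $\rho\le1$. Using the second bound for the factor $2w$ and the first for the factor $1$,
$$\int_0^1{\Pr}_t(\|\tilde\theta-\hat\theta\|\le c\rho)\,dt\le\frac{4c\beta C_1}\kappa+\frac12+\frac2{\eta n}+\Pr(\mathcal E^c).$$
This is at most $2/3$ for small $c$ and large $n$.

**Part (b).** We use two kinds of draw, each with budget $\epsilon'$ and failure probability $\gamma'$. Their privacy holds for all databases. For accuracy, assume the database is regular, and put $z=\log(e/\gamma')/(n\epsilon')$.

*Polynomial KNG*, for $k\ge2$. Regularity gives $\alpha\|\theta-\hat\theta\|\le\|\nabla\ell_n(\theta)\|/n\le\beta\|\theta-\hat\theta\|$. By Lemma 6.2, the objective in Proposition 3.3 lies between two constant multiples of $n\epsilon'h(\|\theta-\hat\theta\|)$. Since $h(\tau u)\le\tau h(u)$ for $\tau\le1$, Lemma 6.3 applies with a constant $\tau$. With probability at least $1-\gamma'$,
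$$\|\theta-\hat\theta\|\le C_2\max\{\sqrt{z/k},\,z\}.\tag{3}$$

*A localized draw*, with center $\theta_0\in\Theta$ and radius $R$. Sample on $B=\{\theta\in\Theta:\|\theta-\theta_0\|\le R\}$ with the order-one objective
$$L(\theta;D)=\frac{\epsilon'}{4GR}\{\ell_n(\theta;D)-\ell_n(\theta_0;D)\}.$$
Each record contributes at most $\epsilon'/4$ in absolute value, so the draw is $\epsilon'$-DP. If $\hat\theta\in B$, convexity lets us apply Lemma 6.3 to $U=L-L(\hat\theta)$ with $\tau=1/2$. Also $U\ge n\epsilon'\alpha\|\theta-\hat\theta\|^2/(8GR)$. So with probability at least $1-\gamma'$,
$$\|\theta-\hat\theta\|^2\le C_3Rz.\tag{4}$$

Now set
$$\epsilon_j=2^{j-r-1}\epsilon,\qquad\gamma_j=2^{j-r-2}\gamma,\qquad R_j=C\,4^{r-j}\rho_{k,j}.$$
In round $j$ we then have $z\le C_44^{r-j}/(n\epsilon)$. For the first draw, use polynomial KNG if $k\ge2$. If $k=1$, use a localized draw with any fixed center and $R=\operatorname{diam}\Theta$. For $j\ge2$, use a localized draw with center $y_{j-1}$ and radius $R_{j-1}$. The budgets sum to less than $\epsilon$.

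Since $k\le n\epsilon$, inequality (3) or (4) gives $\|y_1-\hat\theta\|\le R_1$ with probability at least $1-\gamma_1$, once $C$ is large. Suppose $\|y_{j-1}-\hat\theta\|\le R_{j-1}$. By (4) and the identity $\rho_{k,j}^2=\rho_{k,j-1}/(n\epsilon)$, with probability at least $1-\gamma_j$,
$$\|y_j-\hat\theta\|^2\le4C_3C_4C\,16^{r-j}\rho_{k,j}^2\le R_j^2,$$
provided $C\ge4C_3C_4$. So $\tilde\theta=y_r$ is within $C\rho_{k,r}$ of $\hat\theta$, except with probability at most $\gamma/2+\Pr(\mathcal E^c)$. This is at most $\gamma$ for large $n$. ∎

### 6.4 Objectives Without Symmetry

*Proof of Proposition 3.8.* Let $\psi=\sqrt p$ and $S=\sum_ix_i$. Antisymmetry gives $\langle J\psi,\psi\rangle=0$. Cauchy–Schwarz, used as in the uncertainty relation for spin operators, then gives
$$\langle J\psi,S\psi\rangle^2=\langle J\psi,(S-ES)\psi\rangle^2\le\|J\psi\|^2\operatorname{Var}(S).\tag{5}$$

Fix $i$, and write $H(x)=x_if(x_{-i})+H_0(x_{-i})$. Then $|f|\le\lambda$ and $\deg f\le k-1$. Let $p_{-i}$ be the marginal law of $x_{-i}$, and put $\chi=\sqrt{p_{-i}/\cosh f}$, a function on $\{-1,1\}^{n-1}$. We have
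$$\psi=\frac{\chi e^{-x_if/2}}{\sqrt2},\qquad J_i\psi=\frac{x_i\chi e^{x_if/2}}{\sqrt2},\qquad w_i:=\|\chi\|^2\ge\operatorname{sech}\lambda.$$
Let $J'=J-J_i$, which acts only on $x_{-i}$. Summing over $x_i=\pm1$ gives $\langle J_i\psi,S\psi\rangle=w_i$ and
$$\langle J_i\psi,J'\psi\rangle=\Big\langle\chi,\ \tfrac12\big(e^{f/2}J'e^{-f/2}-e^{-f/2}J'e^{f/2}\big)\chi\Big\rangle.$$

With $\operatorname{ad}(A)=fA-Af$, the operator on the right equals $\sum_{l\text{ odd}}\operatorname{ad}^l(J')/(2^ll!)$. Lemma 6.1 gives $\|\operatorname{ad}(J')\|\le2(k-1)\lambda$. Each further application of $\operatorname{ad}$ multiplies the norm by at most $2\lambda$. So this operator has norm at most $(k-1)\sinh\lambda$.

Let $W=\sum_iw_i$. Since $\|J_i\psi\|=1$, summing over $i$ yields
$$\langle J\psi,S\psi\rangle=W,\qquad\|J\psi\|^2\le n+(k-1)W\sinh\lambda.$$
By (5), $\operatorname{Var}(S)\ge W^2/\{n+(k-1)W\sinh\lambda\}$. The right side increases in $W$, and $W\ge n\operatorname{sech}\lambda$. ∎

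*Proof of Theorem 3.7(a).* Let $Z(D)=\int e^{-L(y;D)}d\nu(y)$. Give $D\in\{0,1\}^n$ prior mass proportional to $Z(D)$. The joint density of $(D,y)$ is then proportional to $e^{-L(y;D)}$, and so is the posterior of $D$ given $y$.

After recoding the bits as signs, Proposition 3.8 applies to every such posterior with $\lambda=\epsilon/4$. Hence
$$\max_DE(\tilde\theta-\bar x)^2\ge E\operatorname{Var}(\bar x\mid y)\ge\frac1{4n^2}\cdot\frac{n\operatorname{sech}^2\lambda}{1+(k-1)\tanh\lambda},$$
which equals the stated bound. ∎

*Proof of Theorem 3.7(b).* Let $z=2\bar x-1$. We draw $y\in[-1,1]$ with Lebesgue base measure and report $\tilde\theta=(1+y)/2$. Write $u=z-y$. Fix a small $\delta>0$, and put $\omega=(1-\delta)k$.

We use Bernstein's approximation theorem (Trefethen, 2013, Theorem 8.2). If a function is analytic and bounded by $A$ inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh\tau$, then its Chebyshev truncation of degree $N$ has error at most $2Ae^{-N\tau}/(e^\tau-1)$ on $[-1,1]$.

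For $z\mapsto\cos\omega(z-y)$ we may take $A=e^{\omega\sinh\tau}$. Choose $\tau>0$ with $(1-\delta)\sinh\tau<\tau$. The truncation $P_y$ of degree $k-2$ then has error at most $\xi_k$, uniformly in $y$, where $k\xi_k\to0$.

Define the polynomial $W_y$, of degree at most $k$, by $W_y''=\omega P_y$ and $W_y(y)=W_y'(y)=0$. Then
$$|W_y'(z)|\le1+2k\xi_k,\qquad\Big|W_y(z)-\frac{1-\cos\omega u}\omega\Big|\le k\xi_ku^2.$$
Take the objective
$$L(y;D)=\frac{n\epsilon}4\big\{(1-2\delta)W_y(z)+2\delta\,Q_k(u/2)\big\},$$
which has order at most $k$. For large $k$, the expression in braces is $1$-Lipschitz in $z$. One record moves $z$ by $2/n$, so $L$ satisfies the condition of Proposition 2.2.

Put $v=u\sqrt{nk\epsilon}$. For bounded $v$ we have $ku=v\sqrt{k/(n\epsilon)}\to0$. Expanding the cosine and using Lemma 6.2 gives, uniformly in $D$ and in bounded $v$,
$$(1-C\delta)\frac{v^2}8-o(1)\le L\le(1+C\delta)\frac{v^2}8+o(1),$$
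where $C$ is universal. Moreover, $u^2\le2h(|u|)$ for $|u|\le2$. So for large $k$ and all $y$,
$$L\ge c\delta\,n\epsilon\,h(|u|)\ge c\delta\min(v^2,|v|)$$
with a universal $c>0$. This envelope makes the tails uniformly negligible.

The range of $v$ is an interval that eventually contains $[0,1]$ or $[-1,0]$. Taking the supremum over all such intervals $I$,
$$\limsup\ \max_DEv^2\le\sup_I\frac{\int_Iv^2e^{-(1-C\delta)v^2/8}\,dv}{\int_Ie^{-(1+C\delta)v^2/8}\,dv}.$$
As $\delta\to0$, both integrals converge uniformly in $I$, and the denominator stays bounded away from zero. Since $0\in I$, integration by parts gives $\int_Iv^2e^{-v^2/8}dv\le4\int_Ie^{-v^2/8}dv$. The right side therefore has limit at most $4$. As $E(\tilde\theta-\bar x)^2=Ev^2/(4nk\epsilon)$, we conclude that $\limsup nk\epsilon\,M_k(n,\epsilon)\le1$. ∎
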